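\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Small values of Kac polynomials]{Small values of Kac polynomials near the unit circle: a sharp tail at nearly exponential scales away from roots of unity}
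\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G_n$ be a Kac polynomial with $n$ iid real coefficients of mean zero and variance one. Delete from the annulus $||z|-1|\le an^{-2}$ explicit sectors around roots of unity, of total angle $O(n^{-3/2})$. We prove that $|G_n|\le bn^{-1/2}$ somewhere in the remaining set with probability
\[
(1+o(1))\Big(\frac a6+\sqrt{\frac{\pi}{12}}\,b\Big)
\]
whenever $a+b\to0$ and $a+b\ge\exp(-n/(\log n)^5)$. This range is optimal up to the power of the logarithm. For the whole annulus the probability is $O(a+b+n^{-1/2})$. For random signs and large prime $n$, we show that $|G_n|>\exp(-n/(\log n)^5)$ on the whole unit circle with probability at least $1-\exp(-n/(\log n)^7)$. We also bound the smallest singular value of a random circulant matrix of prime order.
\end{abstract}
\maketitle

\section{Introduction}
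How close to zero does a trigonometric polynomial with random coefficients come? The question goes back to Littlewood, who asked it for random signs. We study it for the \emph{Kac polynomial}
\[
G_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad z\in\C,
\]
where $\xi_0,\xi_1,\ldots$ are independent copies of a real random variable $\xi$. For $a,b\ge0$ consider the event
\begin{equation}\label{eq:M}
\cM_n(a,b):=\big\{|G_n(z)|\le bn^{-1/2}\ \text{ for some } z\ne0 \text{ with }\ ||z|-1|\le an^{-2}\big\}.
\end{equation}
The case $a=0$ concerns the minimum modulus on the unit circle $\Sc^1$, and the case $b=0$ concerns the root nearest to $\Sc^1$. Our interest is in values of $a$ and $b$ that are almost exponentially small in $n$.

\subsection{Roots and minimum modulus of random trigonometric polynomials}
For Rademacher and Gaussian coefficients, Konyagin and Schlag \cite{KS} proved that $\limsup_n\PP(\cM_n(\eps,\eps))\le C\eps$ for each fixed $\eps>0$. Barrera and Manrique \cite[Theorem 2.3]{BM} treated every non-degenerate centered law with a moment generating function near zero. For fixed $t\ge1$ and $\gamma>1/2$ they obtained
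\begin{equation}\label{eq:BM}
\PP\Big(\cM_n\big(t(\log n)^{-1/2-\gamma},\,t(\log n)^{-\gamma}\big)\Big)=O\big((\log n)^{1/2-\gamma}\big).
\end{equation}
In \cite{BM2} they found a zero-free annulus of width $n^{-2}(\log n)^{-3}$ under a second moment assumption.

Limit laws came later. Yakir and Zeitouni \cite{YZ} showed that the rescaled minimum modulus is asymptotically exponential in the Gaussian case, and Cook and Nguyen \cite{CN} extended this to sub-Gaussian coefficients. The limit $\PP(\cM_n(a,0))\to1-e^{-a/6}$ is due to Michelen and Sahasrabudhe \cite{MS} for Gaussian coefficients, and to Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} for sub-Gaussian ones. In these theorems $a$ and $b$ are fixed, and the small ball estimates of \cite{CN,CNYZ} hold at polynomial scales. For the value at a single point $e^{it}$, Drogin and Hern\'andez \cite{DH} recently went further. Their local limit theorems reach the scale $\exp(-c(\log n)^2)$ for finitely supported laws and Diophantine $t$, and the scale $\exp(-c\sqrt n/\log n)$ for random signs when $\cos t\in\Q\setminus\frac12\Z$.

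A bound linear in $a+b$ cannot hold at small scales without some restriction, because $G_n$ may vanish at a root of unity with polynomially small probability. Our main result, Theorem~\ref{thm:main}, says that roots of unity are the only obstruction down to the scale
\[
\eps_n:=\exp\big(-n/(\log n)^5\big).
\]
For every law with mean zero and variance one, it gives a linear bound and the exact first-order asymptotics of the tail, once sectors of total angle $O(n^{-3/2})$ are removed. As a consequence, the right-hand side of \eqref{eq:BM} improves to the correct order $(\log n)^{-\gamma}$, with finite variance in place of the moment generating function. For integer coefficients with an exponential moment, Theorem~\ref{thm:int} covers the whole annulus down to the scale $\eps_n$, on the event that $G_n$ has no cyclotomic factor. The tail bound obtained there is weaker than linear.

The small ball estimates in \cite{BM} come from the least common denominator, which locates the first frequency at which a characteristic function can be large. We bound the integral over all frequencies instead, by the theta sum of a lattice. The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS} reduces this sum to the determinant of one extremal sublattice, of the kind studied by Stuhler \cite{St} and Grayson \cite{Gr}. The main point is that this sublattice can be taken to consist of the multiples of a single integer polynomial. By Dobrowolski's theorem \cite{Do} that polynomial is a product of cyclotomic polynomials, whose effect can be estimated. Dobrowolski's theorem was used for a related problem modulo primes by Konyagin \cite{Ko}, and H\"older's inequality over blocks of coefficients appears in work of Breuillard and Varj\'u \cite{BV}. To pass from points to the annulus we use local linearization, as in \cite{KS,YZ,CN,CNYZ}.

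\subsection{Random circulant matrices}
Let $\mathcal C_n$ be the circulant matrix with first row $(\xi_0,\ldots,\xi_{n-1})$. Its smallest singular value is
\[
s_n(\mathcal C_n)=\min_{0\le k<n}|G_n(e^{2\pi ik/n})|.
\]
Polynomial lower bounds for it are studied in \cite{BM}. A Rayleigh limit law is proved in \cite{BM3} under a moment of order greater than two, and a rate of convergence in \cite{Ma} under a third moment. For random signs and prime $n$ we obtain a quadratic tail bound with additive error $\eps_n$.

\medskip
Section~\ref{sec:results} contains the statements. The small ball inequality is proved in Section~\ref{sec:sb}, the main theorem in Section~\ref{sec:main}, and the result for integer coefficients in Section~\ref{sec:int}. Three deterministic lemmas are proved in the Appendix.

\section{Main results}\label{sec:results}
Throughout, $n$ is sufficiently large. The threshold for $n$ and the positive constants $c,C$ may depend on the law of $\xi$ and on parameters declared fixed. We write $|\cdot|$ for the Euclidean norm, $\varphi$ for Euler's function and $\Phi_m$ for the $m$-th cyclotomic polynomial. We use the elementary bounds $m\le2\varphi(m)^2$ and $m\le(1+\log_2m)\varphi(m)$.

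Let $\rho_m(z)$ be the distance from $z$ to the set of primitive $m$-th roots of unity, and put
\begin{align*}
\Sc_n^*&:=\{z\in\Sc^1:\ \rho_m(z)\ge n^{-3/2}e^{-\varphi(m)}\ \text{ for } 1\le m<n\},\\
\Sc_n^\circ&:=\{z\in\Sc_n^*:\ |z^j-1|\ge n^{-1/3}\ \text{ for } 1\le j\le\log n\}.
\end{align*}
The set $\Sc^1\setminus\Sc_n^*$ is a union of at most $n^2$ arcs of total length $O(n^{-3/2})$. The set $\Sc_n^*\setminus\Sc_n^\circ$ is covered by at most $(\log n)^2$ arcs of total length $O(n^{-1/3}\log n)$.

\subsection{Small ball inequality}
For a random vector $Z$ let $\cL(Z,\delta):=\sup_w\PP(|Z-w|\le\delta)$. Put $\nu:=\lfloor n/2\rfloor$ and
\[
\Delta_n(z):=\begin{cases}1,& z\in\Sc_n^\circ,\\ n^{1/4}\big(1+(n\Im z)^{-2}\big),& z\in\Sc_n^*\setminus\Sc_n^\circ.\end{cases}
\]

\begin{theorem}\label{thm:sb}
Let $\xi$ be real and non-degenerate, and let $\delta\ge\eps_n^2$.
\begin{enumerate}
\item[(i)] For every $z\in\Sc_n^*$ we have $\cL(G_\nu(z),\delta)\le C\Delta_n(z)\,\delta^2/n$.
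\item[(ii)] If $z_1,z_2\in\Sc_n^\circ$ lie in the upper half-plane and $|z_1-z_2|\ge n^{-11/10}$, then
\[
\cL\big((G_\nu(z_1),G_\nu(z_2)),\delta\big)\le C\,\frac{\delta^4}{n^2}\Big(1+\frac{(\log n)^2}{n|z_1-z_2|}\Big)^4.
\]
\end{enumerate}
\end{theorem}
Adding an independent vector does not increase $\cL$. Hence the same bounds hold for $G_n$ and for $G_n-G_\nu$.

\subsection{Kac polynomials}
Let $\cM_n^*(a,b)$ be the event \eqref{eq:M} with the extra requirement $z/|z|\in\Sc_n^*$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\xi$ be real with $\E\xi=0$ and $\E\xi^2=1$.
\begin{enumerate}
\item[(i)] For all $a,b\ge0$ we have $\PP(\cM_n^*(a,b))\le C(a+b+\eps_n)$.
\item[(ii)] If $a=a_n\ge0$ and $b=b_n\ge0$ satisfy $\eps_n\le a+b\to0$, then
\[
\PP(\cM_n^*(a,b))=(1+o(1))\Big(\frac a6+\sqrt{\frac\pi{12}}\,b\Big).
\]
\item[(iii)] For all $a,b\ge0$ we have $\PP(\cM_n(a,b))\le C(a+b+n^{-1/2})$.
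\end{enumerate}
\end{theorem}
By (ii) and (iii), the probability in \eqref{eq:BM} is of exact order $(\log n)^{-\gamma}$, for every $\gamma>0$.

\begin{remark}
Take Rademacher coefficients. If $2m$ divides $n$, then $z^m-1$ divides $G_n$ with probability at least $(cm/n)^{m/2}$. So roots of unity must be removed in (i) and (ii), and the term $n^{-1/2}$ is needed in (iii). Moreover, all probabilities are multiples of $2^{-n}$, so (ii) fails when $0<a+b=o(2^{-n})$.
\end{remark}

\begin{remark}
Replacing $\eps_n$ by $e^{-c_0n}$ in (i) would answer Lehmer's problem for Salem numbers. Let $\xi$ be the normalized difference of two independent fair bits. Let $\vartheta$ be a Salem number of degree $d$, with a conjugate $w\in\Sc^1$. The $0$--$1$ polynomials of degree less than $n$ take $O_\vartheta(n^d\vartheta^n)$ values at $\vartheta$, so $\PP(G_n(w)=0)\ge c_\vartheta n^{-d}\vartheta^{-n}$ by the Cauchy--Schwarz inequality. Baker's bound $|w^m-1|\ge c_\vartheta m^{-C_\vartheta}$ shows that $w\in\Sc_n^*$ for large $n$. It would follow that $\vartheta\ge e^{c_0}$.
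\end{remark}

For integer coefficients the deleted sectors can be restored, at the price of a weaker tail.

\begin{theorem}\label{thm:int}
Let $\xi$ be integer-valued and non-degenerate, with $\E e^{c|\xi|}<\infty$ for some $c>0$. Let $1\le T\le n/(\log n)^5$ and $\kappa:=1-\log T/\log n$. Then
\[
\PP\Big(G_n\text{ has no cyclotomic factor},\ \min_{||z|-1|\le e^{-T}}|G_n(z)|\le e^{-T}\Big)\le n^Ce^{-c\kappa^2T}.
\]
\end{theorem}

\begin{corollary}
If $\xi$ is Rademacher and $n$ is a large prime, then
\[
\PP\Big(\min_{||z|-1|\le\eps_n}|G_n(z)|\le\eps_n\Big)\le\exp\big(-n/(\log n)^7\big).
\]
\end{corollary}
\begin{proof}
Modulo $2$ we have $G_n\equiv\Phi_n$. The roots of $\Phi_m$ in characteristic $2$ have order equal to the odd part of $m$. So if $\Phi_m$ divides $G_n$, this odd part is $n$. Comparing degrees gives $G_n(z)=\pm\Phi_n(\pm z)$, which has probability $2^{2-n}$. Now apply Theorem~\ref{thm:int} with $T=n/(\log n)^5$, for which $\kappa=5\log\log n/\log n$.
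\end{proof}

\subsection{Random circulant matrices}
\begin{corollary}
Let $\xi$ be real and non-degenerate, and let $n$ be a large prime. For all $\delta\ge0$,
\[
\PP(s_n(\mathcal C_n)\le\delta)\le C\delta^2+\eps_n+\PP(|\xi_0+\cdots+\xi_{n-1}|\le\delta).
\]
For Rademacher entries and $\delta<1$ the last term is zero.
\end{corollary}
\begin{proof}
Let $\omega\ne1$ be an $n$-th root of unity. For $m<n$ we have $\rho_m(\omega)\ge4/(mn)$, so $\omega\in\Sc_n^*$. Also $n|\Im\omega|\ge2$, and only $O(n^{2/3}\log n)$ such $\omega$ lie outside $\Sc_n^\circ$. Thus $\sum_\omega\Delta_n(\omega)=O(n)$. Sum the bound of Theorem~\ref{thm:sb}(i), with radius $\max\{\delta,\eps_n^2\}$, over $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sb}. Small ball inequality at nearly exponential scales}\label{sec:sb}
Let $r\in\{1,2\}$ and $\mathbf z=(z_1,\ldots,z_r)\in(\Sc^1)^r$. Identify $\R^N$ with the real polynomials of degree less than $N$, and write $\|p\|$ for the Euclidean norm of the coefficients of $p$. Define
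\[
V_N:\R^N\to\C^r=\R^{2r},\qquad V_Np:=(p(z_1),\ldots,p(z_r)),
\]
so that $(V_N^T\theta)_j=\Re\sum_i\bar\theta_iz_i^j$. Put
\[
d_N(\theta):=\dist(V_N^T\theta,\Z^N),\qquad I_\lambda(\mathbf z,R):=\int_{|\theta|\le R}e^{-\lambda d_\nu(\theta)^2}\ud\theta .
\]

Choose $y_0>0$ such that the event $y_0\le|\xi_0-\xi_1|\le2y_0$ has probability $p_0>0$. Let $\Upsilon$ have the law of $|\xi_0-\xi_1|$ given this event, and let $\lambda_0:=4p_0$. Since $1-\cos2\pi x\ge8\dist(x,\Z)^2$, we have $|\E e^{2\pi ix\xi}|\le\exp(-\lambda_0\E\dist(\Upsilon x,\Z)^2)$. Jensen's inequality then gives
\begin{equation}\label{eq:char}
\Big|\E\exp\Big(2\pi i\sum_{j<N}u_j\xi_j\Big)\Big|\le\E\exp\big(-\lambda_0\dist(\Upsilon u,\Z^N)^2\big),\qquad u\in\R^N.
\end{equation}
Esseen's inequality \cite[Lemma 7.17]{TV} states that $\cL(Z,\delta)\le C_{d,c}\,\delta^d\int_{|\theta|\le c/\delta}|\E e^{2\pi i\langle\theta,Z\rangle}|\ud\theta$ for any random vector $Z$ in $\R^d$ and any $c>0$. Taking $c=1/(4y_0)$, we obtain
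\begin{equation}\label{eq:esseen}
\cL\big((G_\nu(z_i))_{i\le r},\delta\big)\le C\delta^{2r}I_{\lambda_0}\big(\mathbf z,1/(2\delta)\big),\qquad\delta>0.
\end{equation}
The next proposition bounds this integral with no assumption on $\mathbf z$.

\begin{proposition}\label{prop:key}
Fix $\lambda>0$. There is an integer $N_0=N_0(n,\lambda)\asymp n/(\log n)^2$ with the following property. For every $\mathbf z$ and every $1\le R\le\eps_n^{-2}$ there are integers $j_m\ge0$, $1\le m<n$, such that $k:=\sum_m\varphi(m)j_m\le C\log(nR)$ and
\begin{align}
I_\lambda(\mathbf z,R)&\le CR^{2r}L^{-k/3},\label{eq:key1}\\
I_\lambda(\mathbf z,R)&\le Cn^{-r}\cD^{-1/2}\exp\Big(\sum_{m:\,j_m>0}\sigma_m\Big).\label{eq:key2}
\end{align}
Here $L:=\lfloor N_0/\max\{k,1\}\rfloor\ge c(\log n)^3$, $\cD:=\det(N_0^{-1}V_{N_0}V_{N_0}^T)$, and
\[
\sigma_m:=2j_m\sum_{i\le r}\log_+\frac1{L\rho_m(z_i)}-\Big(\frac12-o(1)\Big)\varphi(m)j_m^2\log L,
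\]
where $o(1)$ depends only on $n$ and $\lambda$. The right-hand side of \eqref{eq:key2} may be infinite.
\end{proposition}

\subsection{Lattices and cyclotomic polynomials}
The determinant of a Euclidean lattice is its covolume in its real span, and $\det\{0\}=1$. We use two standard facts; see \cite{Gr,RS}. First, sublattices of a lattice $\Lambda$ satisfy
\begin{equation}\label{eq:submod}
\det(\Gamma+\Gamma')\det(\Gamma\cap\Gamma')\le\det\Gamma\,\det\Gamma'.
\end{equation}
Second, the primitive sublattices of the dual lattice $\Lambda^*$ are the annihilators of the primitive sublattices $\Gamma\subset\Lambda$, and the annihilator of $\Gamma$ has determinant $\det\Gamma/\det\Lambda$.

The following three lemmas are proved in the Appendix. The first is a form of the reverse Minkowski theorem of \cite{RS}.

\begin{lemma}\label{lem:RM}
Let $\Lambda$ be a lattice of rank $N$ and let $\tau\ge10(\log N+2)$. Then
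\[
\sum_{y\in\Lambda}e^{-\pi\tau^2|y|^2}\le\frac32\max_\Gamma\frac1{\det\Gamma},
\]
where $\Gamma$ runs over the primitive sublattices of $\Lambda$, including $\{0\}$.
\end{lemma}

For $q\in\Z[x]$ of degree $k\le N$, let $H_N(q)$ be the determinant, for the norm $\|\cdot\|$, of the lattice spanned by $q,xq,\ldots,x^{N-k-1}q$. In the next two lemmas $q=\prod_{m<n}\Phi_m^{j_m}$ has degree $k$, and $L\ge(\log n)^2$ is an integer.

\begin{lemma}\label{lem:height}
If $N\ge2kL$, then $\log H_N(q)\ge\big(\frac12-\frac C{\log n}\big)\log L\sum_m\varphi(m)j_m^2$.
\end{lemma}

\begin{lemma}\label{lem:g}
There is a real polynomial $g$, divisible by $q$ and of degree at most $kL$, such that
\[
e^{-Ck}\prod_{m:\,j_m>0}\min\{1,L\rho_m(z)\}^{j_m}\le|g(z)|\le1\qquad\text{for all }z\in\Sc^1.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:key}}
Put
\[
s:=10e(\log n+2),\qquad K:=\lceil\pi s^2/\lambda\rceil,\qquad N_0:=\lfloor\nu/(3K)\rfloor,
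\]
so that $s^2N_0\asymp n$. Equip $\R[x]$ with the quadratic form
\[
Q(p):=\|p\|^2+s^2R^2\sum_{i\le r}|p(z_i)|^2 .
\]
Multiplication by $x$ preserves $Q$. For a finite-dimensional subspace $U\subset\Q[x]$, let $D(U)$ be the determinant of $U\cap\Z[x]$ with respect to $Q$. Since $Q(p)\ge\|p\|^2$, we have $D(U)\ge1$. Define
\[
f(U):=\log D(U)-\dim U .
\]
Then $f(xU)=f(U)$, and \eqref{eq:submod} gives
\begin{equation}\label{eq:f}
f(U+U')+f(U\cap U')\le f(U)+f(U').
\end{equation}
Let $P_N$ be the space of rational polynomials of degree less than $N$. For $N\le n$,
\begin{equation}\label{eq:DP}
\log D(P_N)=\tfrac12\log\det(I+s^2R^2V_NV_N^T)\le C\log(nR)\le Cn/(\log n)^5 .
\end{equation}

\smallskip\noindent\textbf{Step 1. The extremal sublattice.}
A lattice has only finitely many sublattices of bounded determinant, so $f$ attains its minimum over the subspaces of $P_N$. By \eqref{eq:f}, a sum of minimizers is a minimizer. Let $U_N$ be the largest one. We claim that
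\begin{equation}\label{eq:ideal}
U_N+xU_N\subset U_{N+1}.
\end{equation}
Indeed, let $U$ be either $U_N$ or $xU_N$. Every subspace of $U$ has $f$-value at least $f(U)$, and in particular $f(U\cap U_{N+1})\ge f(U)$. By \eqref{eq:f}, $f(U+U_{N+1})\le f(U_{N+1})$. Hence $U\subset U_{N+1}$.

Next, if $\dim U=d\ge1$, then $\dim(U+xU)\ge d+1$, and equality forces $U=qP_d$ for some polynomial $q$. The inequality follows by looking at the largest degree. The equality case is trivial for $d=1$. For $d\ge2$, the space $U':=\{p\in U:xp\in U\}$ has dimension $d-1$ and satisfies $U'+xU'\subset U$. So $U'+xU'=U$, and induction applies to $U'$.

Let $k_N:=N-\dim U_N$. From $-\dim U_N\le f(U_N)\le f(P_N)$ and \eqref{eq:DP} we get $k_N\le C\log(nR)=o(N_0)$. Thus $U_N\ne\{0\}$ for $2N_0\le N\le3N_0$, and by \eqref{eq:ideal} the integers $k_N$ are non-increasing in this range. They cannot decrease at every step. We fix $N\in[2N_0,3N_0)$ with $k_{N+1}=k_N=:k$. The equality case above gives
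\[
U_N=qP_{N-k},
\]
where we take $q\in\Z[x]$ primitive with positive leading coefficient. We have $\deg q=k$ and $q(0)\ne0$, since otherwise $xU_N$ or $x^{-1}U_N$ would be a minimizer in $P_N$ not contained in $U_N$. By Gauss's lemma, $q,xq,\ldots,x^{N-k-1}q$ is a basis of $U_N\cap\Z[x]$. If $\Pi$ denotes the standard orthogonal projection of $\R^N$ onto the real span of $U_N$, then
\begin{equation}\label{eq:DU}
D(U_N)=H_N(q)\det(I+s^2R^2V_N\Pi V_N^T)^{1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2. The polynomial $q$ is a product of cyclotomic polynomials.}
Let $M(\cdot)$ denote Mahler measure. For monic real $p$ we have $\|qp\|\ge M(qp)\ge M(q)$. Gram--Schmidt orthogonalization and the inequality $f(U_N)\le f(P_N)$ therefore give
\[
M(q)^{N-k}\le H_N(q)\le D(U_N)\le D(P_N).
\]
By \eqref{eq:DP}, $\log M(q)\le C(\log n)^{-3}$. Dobrowolski's theorem \cite{Do} says that an irreducible integer polynomial of degree at most $n$, other than $\pm x$ and the $\pm\Phi_m$, has $\log M\ge c(\log\log n/\log n)^3$. Hence $q=\prod_m\Phi_m^{j_m}$ for large $n$. Every $m$ that occurs has $\varphi(m)\le k\le Cn/(\log n)^5$, and so $m<n$.

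\smallskip\noindent\textbf{Step 3. Reduction to a theta sum.}
Let $O$ be the rotation $(\theta_i)\mapsto(\bar z_i^N\theta_i)$ of $\C^r$. Since $KN\le\nu$, splitting the coordinates into blocks gives $d_\nu(\theta)^2\ge\sum_{l<K}d_N(O^l\theta)^2$. The ball $|\theta|\le R$ is invariant under $O$, so H\"older's inequality yields
\[
I_\lambda(\mathbf z,R)\le\int_{|\theta|\le R}e^{-\lambda Kd_N(\theta)^2}\ud\theta
\le e^\pi\sum_{v\in\Z^N}\int_{\R^{2r}}\exp\Big(-\pi s^2|V_N^T\theta-v|^2-\frac{\pi|\theta|^2}{R^2}\Big)\ud\theta .
\]
Let $Q_N:=I+s^2R^2V_N^TV_N$, the matrix of $Q$ on $\R^N$. Evaluating the Gaussian integrals, we find
\[
I_\lambda(\mathbf z,R)\le\frac{e^\pi R^{2r}}{D(P_N)}\sum_{v\in\Z^N}\exp\big(-\pi s^2\,v^TQ_N^{-1}v\big).
\]
The sum runs over the dual of the lattice $(\Z^N,Q)$. Apply Lemma~\ref{lem:RM} with $\tau=s/e$ to this dual lattice dilated by the factor $e$. By duality the sum is at most
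\[
\frac32\max_{U\subset P_N}\frac{D(P_N)}{e^{N-\dim U}D(U)}=\frac32\,\frac{D(P_N)}{e^kD(U_N)} .
\]
Consequently,
\begin{equation}\label{eq:IU}
I_\lambda(\mathbf z,R)\le CR^{2r}/D(U_N).
\end{equation}

\smallskip\noindent\textbf{Step 4. The determinant.}
We have $2kL\le2N_0\le N$, so Lemma~\ref{lem:height} applies. Together with $D(U_N)\ge H_N(q)$ it gives \eqref{eq:key1}.

Take $g$ from Lemma~\ref{lem:g}, and let $M_g:\R^{N_0}\to\R^N$ be multiplication by $g$. By Parseval's identity $M_g$ is a contraction. Its range lies in the real span of $U_N$, so $M_gM_g^T\le\Pi$. Moreover, $V_NM_g=\operatorname{diag}(g(z_i))V_{N_0}$, and the diagonal map has real determinant $\prod_i|g(z_i)|^2$. Thus \eqref{eq:DU} implies
\[
D(U_N)\ge H_N(q)\,(sR)^{2r}N_0^r\,\cD^{1/2}\prod_{i\le r}|g(z_i)|^2 .
\]
Insert this in \eqref{eq:IU} and use Lemmas~\ref{lem:height} and~\ref{lem:g}. The factor $e^{Ck}$ is absorbed by the $o(1)$ in $\sigma_m$, because $L\ge c(\log n)^3$. This proves \eqref{eq:key2}. \qed

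\subsection{Conclusion of the proof of Theorem~\ref{thm:sb}}
Let all $z_i$ belong to $\Sc_n^*$, take $R=\eps_n^{-2}$, and let $\Sigma$ be the sum of the $\sigma_m$ in \eqref{eq:key2}. We have $\log_+(1/(L\rho_m(z_i)))\le\varphi(m)+\log(n^{3/2}/L)$. Absorbing the first term in the $o(1)$, we get
\begin{equation}\label{eq:sigma}
\sigma_m\le2rj_m\log(n^{3/2}/L)-\big(\tfrac12-o(1)\big)\varphi(m)j_m^2\log L .
\end{equation}

\smallskip\noindent\textbf{Case 1. $k\ge(\log n)^5$.}
By \eqref{eq:sigma}, $\sigma_m+\varphi(m)j_m\le6j_m\log n-\varphi(m)j_m^2$. This is always at most $9(\log n)^2$. It is positive only if $\varphi(m)<6\log n$, which holds for $O((\log n)^2)$ values of $m$. Hence $\Sigma\le C(\log n)^4-k\le0$.

\smallskip\noindent\textbf{Case 2. $k<(\log n)^5$.}
Now $L=n^{1-o(1)}$, and \eqref{eq:sigma} becomes
\[
\sigma_m\le j_m\Big(r-\big(\tfrac12-o(1)\big)\varphi(m)j_m\Big)\log n .
\]
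This is negative unless $\varphi(m)j_m\le2r$, in which case $m\le12$. If all $z_i$ lie in $\Sc_n^\circ$, then $L\rho_m(z_i)\ge1$ for $m\le12$, and therefore $\Sigma\le0$. If $r=1$ and $z\in\Sc_n^*$, the terms with $\varphi(m)j_m=2$ contribute at most $o(\log n)$. There remain $m\in\{1,2\}$ with $j_m=1$. For these, since $n\rho_m(z)\ge e^{-1}n^{-1/2}$,
\[
\sigma_m\le2\log_+\frac1{n\rho_m(z)}-\frac12\log n+o(\log n)\le\log_+\frac1{n\rho_m(z)}+o(\log n).
\]
Both $\rho_1(z)$ and $\rho_2(z)$ are at least $|\Im z|$, and one of them is at least $1$. So $e^\Sigma\le n^{o(1)}\max\{1,(n|\Im z|)^{-1}\}$.

\smallskip
It remains to bound $\cD$ from below. The average $A_N(w):=N^{-1}\sum_{j<N}w^j$ satisfies the standard estimates
\begin{equation}\label{eq:dir}
|A_N(w)|\le\frac2{N|w-1|},\qquad1-|A_N(w)|\ge c\min\{1,N|w-1|\}^2\qquad(w\in\Sc^1,\ N\ge2).
\end{equation}
For $r=1$ we have
\begin{equation}\label{eq:gram}
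\cD=\tfrac14\big(1-|A_{N_0}(z^2)|^2\big)\ge c\min\{1,N_0|\Im z|\}^2 .
\end{equation}
Combining this with the two cases gives, for each fixed $\lambda>0$,
\begin{equation}\label{eq:L1}
I_\lambda(z,\eps_n^{-2})\le C\Delta_n(z)/n,\qquad z\in\Sc_n^* .
\end{equation}
Part (i) now follows from \eqref{eq:esseen}.

Under the assumptions of (ii), $|z_iz_l-1|\ge\Im z_i+\Im z_l\ge n^{-1/3}$ for $i,l\in\{1,2\}$. The identity $2(\Re w)^2=|w|^2+\Re w^2$ and \eqref{eq:dir} give
\[
N_0^{-1}|V_{N_0}^T\theta|^2\ge\Big(\frac{1-|A_{N_0}(z_1\bar z_2)|}2-\frac{Cn^{1/3}}{N_0}\Big)|\theta|^2\ge c\min\{1,N_0|z_1-z_2|\}^2|\theta|^2 .
\]
Hence $\cD^{1/2}\ge c\min\{1,N_0|z_1-z_2|\}^4$. Since $\Sigma\le0$, part (ii) follows from \eqref{eq:esseen} and \eqref{eq:key2}. \qed

\section{Proof of Theorem~\ref{thm:main}. The tail of the minimum modulus on an annulus}\label{sec:main}
Put $\eps:=a+b$ and $\eta:=\eps n^{-2}$. The events increase with $a$ and $b$, so we may assume $\eps_n\le\eps\le1$. As the coefficients are real, it suffices to consider arguments in $[0,\pi]$.

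\subsection{Linearization}
For an angle $t$ define
\[
S_p:=\frac1{\sqrt n}\sum_{j<n}\Big(\frac jn\Big)^p\xi_je^{ijt},\qquad
F_t(u):=\frac{\sqrt n}\eps\,G_n(e^{it+\eta u})=\frac n\eps\sum_{p\ge0}\frac{S_p}{p!}\Big(\frac{\eps u}n\Big)^p .
\]
Let $X_t:=F_t(0)=nS_0/\eps$ and $Y_t:=F_t'(0)=S_1$. Split $S_p=S_p^{(1)}+S_p^{(2)}$ according to whether $j<\nu$ or $j\ge\nu$, and put
\[
W_t^{(l)}:=\sum_{p\ge1}\frac{p^2}{p!}|S_p^{(l)}|,\qquad W_t:=W_t^{(1)}+W_t^{(2)} .
\]
Then
\begin{equation}\label{eq:deriv}
|F_t'(u)|\le W_t\quad\text{and}\quad|F_t''(u)|\le\frac\eps nW_t\qquad\text{for }|u|\le n/\eps .
\end{equation}

The variables $(W_t^{(l)})^2$ are uniformly integrable in $n$ and $t$. Indeed, $W_t^{(l)}$ is a seminorm of the coefficient vector. For centered coefficients, its $L^2$ and $L^4$ norms are at most an absolute constant times those of $\xi$. It is then enough to write $\xi$ as a bounded centered variable plus a centered variable of small variance. Hence
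\[
\chi(A):=\sup_{n,t,l}\E\big[(1+W_t^{(l)})^2;\ W_t^{(l)}\ge A/2\big]
\]
is bounded and tends to zero as $A\to\infty$. We claim that for $e^{it}\in\Sc_n^*$, $B\ge1$ and $A\ge0$,
\begin{equation}\label{eq:halves}
\PP\big(|X_t|\le B(1+W_t),\ W_t\ge A\big)\le CB^2\chi(A)\Delta_n(e^{it})\,\eps^2n^{-2}.
\end{equation}
On this event there is an $l$ with $W_t^{(l)}\ge A/2$ and $|G_n(e^{it})|\le2B(1+W_t^{(l)})\eps n^{-1/2}$. Condition on the $l$-th half of the coefficients and apply Theorem~\ref{thm:sb}(i) to the other half. This proves \eqref{eq:halves}.

\subsection{Proof of parts (i) and (iii)}
Fix $\ell\ge1$. For an interval $J\subset[-\ell,\ell]$, let $\mathcal B_t(J)$ be the event that some $z=e^{it+\eta u}$ with $\Im u\in J$ satisfies the two inequalities in \eqref{eq:M}. For such $u$,
\begin{equation}\label{eq:u}
|\Re u|\le(1+o(1))a/\eps,\qquad|F_t(u)|\le b/\eps .
\end{equation}
By \eqref{eq:deriv}, the event $\mathcal B_t(J)$ implies $|X_t|\le(\ell+2)(1+W_t)$, so \eqref{eq:halves} applies to it.

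Choose greedily an $\ell\eta$-separated subset $\mathcal N_\ell$ of $\{t\in[0,\pi]:e^{it}\in\Sc_n^*\}$ such that the intervals $[t,t+\ell\eta]$, $t\in\mathcal N_\ell$, cover that set. Then $|\mathcal N_\ell|\le\pi/(\ell\eta)+1$ and
\begin{equation}\label{eq:union}
\PP(\cM_n^*(a,b))\le\sum_{t\in\mathcal N_\ell}\PP\big(\mathcal B_t([0,\ell])\big).
\end{equation}
Since $\eta\le n^{-2}$ and $|\Im z|\ge cn^{-3/2}$ on $\Sc_n^*$,
\begin{equation}\label{eq:irr}
\eta\sum_{t\in\mathcal N_\ell:\ e^{it}\notin\Sc_n^\circ}\Delta_n(e^{it})\le Cn^{1/4}\big(n^{-1/3}\log n+n^{-1/2}\big)=o(1).
\end{equation}
Taking $\ell=1$ and $A=0$, we find that \eqref{eq:union} is at most $C\eta^{-1}\eps^2n^{-2}=C\eps$. This proves (i).

For (iii) we may assume $\eps\ge n^{-1/2}$. The arcs removed in the definition of $\Sc_n^*$ with $\varphi(m)>2\log n$ have total length $O(n^{-3})$, which is less than $\eta$. So every point of $\Sc^1$ lies within angle $\eta$ of $\Sc_n^*$, or within $Cn^{-3/2}$ of one of the $O((\log n)^3)$ roots of unity $\zeta$ whose order satisfies $\varphi(m)\le2\log n$. Points of the first kind are handled by the events $\mathcal B_t([-1,2])$, $t\in\mathcal N_1$, whose probabilities add up to $O(\eps)$.

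If $\cM_n(a,b)$ occurs near such a root $\zeta=e^{it}$, then \eqref{eq:deriv} gives $|G_n(\zeta)|\le C(1+W_t)$. In the plane, $\cL(Z,\delta)\le C\delta^2\cL(Z,1)$ for $\delta\ge1$. Conditioning on one half as before, we bound the probability by $C\cL(G_\nu(\zeta),1)$. For $\zeta=\pm1$ this is $O(n^{-1/2})$ by the Kolmogorov--Rogozin inequality. For the other $\zeta$ we have $|\zeta^2-1|\ge c(\log n)^{-2}$. Then $d_\nu(\theta)^2=|V_\nu^T\theta|^2\ge\nu|\theta|^2/3$ for $|\theta|\le1/2$, and \eqref{eq:esseen} gives the bound $O(1/n)$. Summing over $\zeta$ proves (iii).

\subsection{A local limit theorem}
Let $Z$ be a centered, rotationally invariant complex Gaussian variable with $\E|Z|^2=1/12$. Then $2\E|Z|=\sqrt{\pi/12}$.

\begin{lemma}\label{lem:llt}
Let $t=t_n$ satisfy $e^{it}\in\Sc_n^\circ$, and let $\eps\in[\eps_n,1]$ depend arbitrarily on $n$. Let $\mu_n$ be the law of $(X_t,Y_t)$ multiplied by $\pi n^2\eps^{-2}$. Then $\mu_n$ converges vaguely to the product $\mu$ of Lebesgue measure on $\C$ and the law of $Z$.
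\end{lemma}
\begin{proof}
Let $z=e^{it}$ and $R=\eps_n^{-2}-1$. We first show that for fixed $\lambda>0$,
\begin{equation}\label{eq:tail}
\lim_{A\to\infty}\limsup_{n\to\infty}\ n\int_{A/\sqrt n\le|\theta|\le R}e^{-\lambda d_n(\theta)^2}\ud\theta=0 .
\end{equation}
For $|\theta|\le1/2$ we have $d_n(\theta)^2\ge n|\theta|^2/3$, which takes care of that region. Now let $1/2\le|\theta|\le R$. The discs of radius $n^{-1/2}$ centered at $\bar z^j\theta$, $0\le j\le\log n$, are disjoint because $z\in\Sc_n^\circ$. On each of them $d_\nu\le d_n(\theta)+1$. By \eqref{eq:L1},
\[
\pi n^{-1}(\log n)\,e^{-(d_n(\theta)+1)^2}\le I_1(z,\eps_n^{-2})\le C/n .
\]
Thus $d_n\to\infty$ uniformly in this region. Its contribution to the integral is therefore $o(1)I_{\lambda/2}(z,R)=o(1/n)$, and \eqref{eq:tail} follows.

Let $\psi_n(\theta,\theta'):=\E e^{2\pi i(\langle\theta,S_0\rangle+\langle\theta',S_1\rangle)}$. For $p,p'\in\{0,1\}$ we have $\E S_p\bar S_{p'}\to1/(p+p'+1)$, while $\E S_pS_{p'}\to0$ by partial summation. By Lindeberg's theorem $(S_0,S_1)$ converges in law to $(Z_0,Z_0/2+Z)$, where $Z_0$ is a standard complex Gaussian variable independent of $Z$. Let $\psi$ be the limit of $\psi_n$. The density of $Z_0$ at the origin is $1/\pi$, so $\pi\int\psi(\theta,\theta')\ud\theta=\E e^{2\pi i\langle\theta',Z\rangle}$.

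Fix $\theta'$. It changes the vector $u$ in \eqref{eq:char} by at most $|\theta'|$ in norm, and hence
\[
|\psi_n(\theta,\theta')|\le C_{\theta'}\,\E\exp\big(-\tfrac12\lambda_0\,d_n(\Upsilon\theta/\sqrt n)^2\big).
\]
Let $h$ be a continuous integrable function on $\C$ whose Fourier transform $\hat h$ has compact support. Fourier inversion, the last bound and \eqref{eq:tail} give
\[
\int h(x)e^{2\pi i\langle\theta',y\rangle}\ud\mu_n(x,y)=\pi\int\hat h(\eps\theta/n)\,\psi_n(\theta,\theta')\ud\theta\longrightarrow\hat h(0)\,\E e^{2\pi i\langle\theta',Z\rangle}.
\]
Apply this to a non-negative $h$ multiplied by an arbitrary character. L\'evy's continuity theorem shows that $h(x)\mu_n\to h(x)\mu$ weakly. A product of two dilated Fej\'er kernels is such an $h$, and it can be made positive on any given compact set. The lemma follows.
\end{proof}

\subsection{Proof of part (ii)}
Passing to subsequences, we may assume $a/\eps\to\alpha$ and $b/\eps\to\beta$, where $\alpha+\beta=1$. We must show that $\eps^{-1}\PP(\cM_n^*(a,b))$ tends to
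\[
c_*:=2\alpha\E|Z|^2+2\beta\E|Z|=\frac\alpha6+\sqrt{\frac\pi{12}}\,\beta .
\]
Since Lemma~\ref{lem:llt} holds along every sequence $t_n$, the estimates drawn from it below are uniform over $e^{it}\in\Sc_n^\circ$.

\subsubsection{Upper bound}
Fix $\ell$ and $A$, and let $\mathcal R$ be the rectangle $[-\alpha,\alpha]+i[0,\ell]$. Suppose that $\mathcal B_t([0,\ell])$ occurs and $W_t\le A$. By \eqref{eq:deriv} and \eqref{eq:u}, the pair $(X_t,Y_t)$ is within $o(1)$ of the compact set
\[
\{(x,y):\ |y|\le A,\ \dist(-x,y\mathcal R)\le\beta\}.
\]
The $\mu$-measure of this set is at most
\[
\E\big[2\alpha\ell|Z|^2+(2\ell+4\alpha)\beta|Z|+\pi\beta^2\big]\le\ell c_*+C .
\]
For $e^{it}\in\Sc_n^\circ$, Lemma~\ref{lem:llt} and \eqref{eq:halves} now give
\[
\PP\big(\mathcal B_t([0,\ell])\big)\le\frac{\eps^2}{\pi n^2}\big(\ell c_*+C+C\ell^2\chi(A)+o(1)\big).
\]
The other points of $\mathcal N_\ell$ contribute $o(\eps)$ to \eqref{eq:union}, by \eqref{eq:halves} and \eqref{eq:irr}. Therefore
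\[
\limsup_n\eps^{-1}\PP(\cM_n^*(a,b))\le c_*+C/\ell+C\ell\chi(A).
\]
Let $A\to\infty$ and then $\ell\to\infty$.

\subsubsection{Lower bound}
Let $\mathcal N$ consist of the $t\in\eta\Z\cap(0,\pi)$ for which the whole arc from $e^{it}$ to $e^{i(t+\eta)}$ lies in $\Sc_n^\circ$. The complement of $\Sc_n^\circ$ consists of $O(n^2)$ arcs of total length $o(1)$, and $n^2\eta=\eps\to0$. Hence $|\mathcal N|=(\pi-o(1))/\eta$.

Fix a large $A$ and consider the bounded open set
\[
\mathcal O_A:=\Big\{(x,y):\ \frac1A<|y|<A,\quad\frac1A<\Im\Big(-\frac xy\Big)<1-\frac1A,\quad\Big|\Re\frac xy\Big|<\alpha+\frac\beta{|y|}-\frac1A\Big\}.
\]
As $A\to\infty$, $\mu(\mathcal O_A)\to\E[2|Z|^2(\alpha+\beta/|Z|)]=c_*$. Let $\mathcal A_t$ be the event that $(X_t,Y_t)\in\mathcal O_A$ and $W_t\le A$. On $\mathcal O_A$ we have $|x|\le2|y|+1$, so Lemma~\ref{lem:llt} and \eqref{eq:halves} yield
\begin{equation}\label{eq:first}
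\sum_{t\in\mathcal N}\PP(\mathcal A_t)\ge\eps\big(\mu(\mathcal O_A)-C\chi(A)-o(1)\big).
\end{equation}

We check that $\mathcal A_t\subset\cM_n^*(a,b)$ for large $n$. On $\mathcal A_t$ we have $F_t(u)=X_t+uY_t+O_A(1/n)$ and $|F_t'(u)|\le|Y_t|+C_A/n$ for $|u|\le A+3$. By Rouch\'e's theorem $F_t$ has a zero $u_t=-X_t/Y_t+o(1)$, and $0<\Im u_t<1$. Move horizontally from $u_t$ towards the imaginary axis through the distance
\[
\min\Big\{|\Re u_t|,\ \frac{b/\eps}{|Y_t|+C_A/n}\Big\}.
\]
The point $u$ so obtained satisfies $|F_t(u)|\le b/\eps$ and $|\Re u|\le\max\{0,a/\eps-1/(2A)\}$. Thus $z=e^{it+\eta u}$ satisfies the inequalities in \eqref{eq:M}, and $z/|z|\in\Sc_n^*$.

Finally we estimate pairs. Suppose that $\mathcal A_t$ and $\mathcal A_{t'}$ both occur, with $0<|t-t'|\le1/(4A^2n)$. Then $u_t$ and $u_{t'}+i(t'-t)/\eta$ are distinct zeros of $F_t$ in the disc $|u|\le n/(2A^2\eps)$. On this disc $|F_t'-Y_t|\le1/(2A)<|Y_t|$ by \eqref{eq:deriv}, so $F_t$ is injective there, a contradiction. For the other pairs we use $|X_t|,|X_{t'}|\le2A+1$ and Theorem~\ref{thm:sb}(ii). This bounds $\PP(\mathcal A_t\cap\mathcal A_{t'})$ by $C_A\eps^4n^{-4}$ if $|t-t'|\ge n^{-1/2}$, and by $C_A\eps^4n^{-4}(\log n)^8$ otherwise. Hence
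\[
\sum_{t\ne t'}\PP(\mathcal A_t\cap\mathcal A_{t'})\le C_A\eta^{-2}\eps^4n^{-4}\big(1+n^{-1/2}(\log n)^8\big)=O_A(\eps^2)=o(\eps).
\]
By Bonferroni's inequality and \eqref{eq:first}, $\liminf_n\eps^{-1}\PP(\cM_n^*(a,b))\ge\mu(\mathcal O_A)-C\chi(A)$. Letting $A\to\infty$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:int}. Integer coefficients and the whole annulus}\label{sec:int}
We may assume $T\ge1200\log n$, since otherwise the bound is trivial for a suitable $C$. Note that $n^\kappa=n/T\ge(\log n)^5$. Put
\[
B:=\frac{\kappa T}{600\log n}\ge1,\qquad\delta:=3n^4e^{-T},\qquad\delta_1:=n^{-\kappa B/12}=e^{-\kappa^2T/7200}.
\]

We first specialize Proposition~\ref{prop:key} to $\lambda=\lambda_0$, a single point $w\in\Sc^1$, and $R\le e^T$. Then $k\le CT$, so $L\ge cn^\kappa(\log n)^{-2}\ge n^{\kappa/2}$, and
\begin{equation}\label{eq:sigmaT}
\sigma_m\le2j_m\log_+\frac1{\rho_m(w)}-\frac\kappa6\,\varphi(m)j_m^2\log n .
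\end{equation}
If $\rho_m(w)\ge n^{-2}$, this is at most $24\kappa^{-1}\log n$, and it is non-positive when $\varphi(m)\ge24/\kappa$. All these $m$ together contribute to \eqref{eq:key2} a factor of at most $\Xi:=\exp(C\kappa^{-3}\log n)$. Distinct roots of unity of orders less than $n$ are at least $4n^{-2}$ apart. So at most one $m<n$ has $\rho_m(w)<n^{-2}$; we call it exceptional.

Outside an event of probability at most $e^{-n}$ we have $\sum_j|\xi_j|\le n^2$. Then $|G_n|\le n^2$ on $\Sc^1$, and $|G_n'|\le n^4$ on the disc $|z|\le1+1/n$. Assume this, and assume that the event in the theorem occurs. Fix an $e^{-T}$-net of $\Sc^1$ with at most $7e^T$ points. Some point $w$ of the net satisfies $|G_n(w)|\le\delta$.

Let $\zeta$ be a root of unity of order $m$ with $\varphi(m)\le B$. Then $G_n(\zeta)$ is a non-zero algebraic integer whose conjugates have modulus at most $n^2$. So $|G_n(\zeta)|\ge n^{-2\varphi(m)}\ge2\delta$, and the bound on $G_n'$ gives
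\begin{equation}\label{eq:liou}
\rho_m(w)\ge n^{-7\varphi(m)}\qquad\text{whenever }\varphi(m)\le B .
\end{equation}

\smallskip\noindent\textbf{Case 1. $\rho_m(w)\ge\delta_1$ for all $m<n$ with $\varphi(m)>B$.}
Fix a net point $w$ with this property and with \eqref{eq:liou}, and take $R=e^T$. If the exceptional $m$ has $\varphi(m)>B$, then $\sigma_m\le0$ by \eqref{eq:sigmaT}. If it has $\varphi(m)\le B$, then
\[
\sigma_m\le\Big(14j_m-\frac\kappa6j_m^2\Big)\varphi(m)\log n\le\frac{294}\kappa B\log n\le\frac T2 .
\]
Also $\cD^{-1/2}\le n^7$, by \eqref{eq:gram} and \eqref{eq:liou} with $m=1,2$. Hence \eqref{eq:esseen} and \eqref{eq:key2} give $\PP(|G_n(w)|\le\delta)\le n^C\Xi e^{-3T/2}$. Summing over the net, we see that this case has probability at most $n^C\Xi e^{-T/2}$.

\smallskip\noindent\textbf{Case 2. $|w-\zeta|<\delta_1$ for a root of unity $\zeta$ of order $m<n$ with $\varphi(m)>B$.}
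Then $|G_n(\zeta)|\le4n^4\delta_1$. For a fixed $\zeta$, this has probability at most $Cn^8\delta_1^2I_{\lambda_0}(\zeta,1/\delta_1)$ by \eqref{eq:esseen}. Apply Proposition~\ref{prop:key} at the point $\zeta$ with $R=1/\delta_1$. If $j_m>0$, then $k>B$, and \eqref{eq:key1} bounds the integral by $C\delta_1^{-2}n^{-\kappa B/6}=C$. If $j_m=0$, there is no exceptional term in \eqref{eq:key2}. Since $\zeta\ne\pm1$, we have $|\Im\zeta|\ge1/n$, and the integral is at most $n^C\Xi$. There are at most $n^2$ choices of $\zeta$, so this case has probability at most $n^C\Xi\delta_1^2$.

\smallskip
If $T\le\sqrt n$, then $\kappa\ge1/2$ and $\Xi\le n^C$. If $T>\sqrt n$, then $\kappa\ge1/\log n$ and $\log\Xi\le C(\log n)^4=o(\kappa^2T)$. In both ranges the total probability is at most $n^Ce^{-c\kappa^2T}$. \qed

\appendix
\section{Proofs of Lemma~\ref{lem:RM}, Lemma~\ref{lem:height} and Lemma~\ref{lem:g}}

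\begin{proof}[Proof of Lemma~\ref{lem:RM}]
Write $\Theta(\Lambda)$ for the sum. The reverse Minkowski theorem \cite[Theorem 1.2]{RS} states that $\Theta(\Lambda)\le3/2$ if $\tau\ge10(\log N+2)$ and every sublattice of $\Lambda$ has determinant at least $1$. We reduce to this case.

Construct $\{0\}=\Gamma_0\subset\Gamma_1\subset\cdots\subset\Lambda$ by letting $\Gamma_i/\Gamma_{i-1}$ be a non-zero sublattice of $\Lambda/\Gamma_{i-1}$ that minimizes $\det^{1/\operatorname{rank}}$. Such a sublattice is primitive. Call the minimum $b_i$. Comparing with $\Gamma_{i+1}/\Gamma_{i-1}$ shows that $b_i\le b_{i+1}$.

Let $A$ be the linear map that multiplies the orthogonal complement of $\Gamma_{i-1}$ in the span of $\Gamma_i$ by $\max\{1,1/b_i\}$. Then $\det A=1/\det\Gamma_{i_0}$, where $i_0$ is the number of indices with $b_i<1$. Every sublattice of $A\Gamma_i/A\Gamma_{i-1}$ has determinant at least $1$. The determinant of a sublattice $\Gamma\subset A\Lambda$ is at least the product of the determinants of the images of $\Gamma\cap A\Gamma_i$ in these quotients, so it is at least $1$ too. Thus $\Theta(A\Lambda)\le3/2$. By Poisson summation,
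\[
\Theta(\Lambda)=\frac1{\tau^N\det\Lambda}\sum_{w\in\Lambda^*}e^{-\pi|w|^2/\tau^2}.
\]
Since $(A\Lambda)^*=A^{-1}\Lambda^*$ and $A^{-1}$ is a contraction, it follows that $\Theta(\Lambda)\le(\det A)\,\Theta(A\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
We may assume $k\ge1$. Let $h\in\Z[x]$ be monic of degree $d$, and let $M\ge d$. The ratio $H_{M+1}(h)/H_M(h)$ is the least norm of a monic real multiple of $h$ of degree $M$. It is at least $1$, and it does not increase when $h$ is replaced by a divisor. Since $H_k(q)=1$, we obtain
\begin{equation}\label{eq:mono}
H_N(q)\ge H_{\ell k}(h)/H_k(h)\qquad\text{if } h\mid q,\ \ell\ge1\text{ and }\ell k\le N .
\end{equation}
Let $v_i\in\Z^d$ be the coefficient vector of $x^i\bmod h$, and let $\Sigma_M:=\sum_{i<M}v_iv_i^T$. The polynomials $x^i-(x^i\bmod h)$, $d\le i<M$, form a basis of the lattice defining $H_M(h)$. So the identity $\det(I+A^TA)=\det(I+AA^T)$ gives $H_M(h)^2=\det\Sigma_M$.

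Let $\ell\in(L,2L]$ be prime and take $h:=\prod_{\ell\nmid m}\Phi_m^{j_m}$. Suppose that $h\ne1$. The map $\omega\mapsto\omega^\ell$ permutes the roots of $h$ and preserves multiplicities. Hence $\Psi:p(x)\mapsto p(x^\ell)$ is well defined on $\R[x]/(h)$. Use as coordinates the derivatives $p^{(i)}(\omega)$, with $i$ less than the multiplicity of the root $\omega$. Then $\Psi$ is a permutation times a triangular map with diagonal entries $(\ell\omega^{\ell-1})^i$, and so
\[
(\det\Psi)^2=\ell^{\sum_{\ell\nmid m}\varphi(m)j_m(j_m-1)} .
\]
Let $\mathsf X$ be multiplication by $x$ on $\R[x]/(h)$. It has determinant $\pm1$, and $v_{l+\ell i}=\mathsf X^l\Psi v_i$. Therefore
\[
\Sigma_{\ell k}=\sum_{l=0}^{\ell-1}(\mathsf X^l\Psi)\,\Sigma_k\,(\mathsf X^l\Psi)^T .
\]
By Minkowski's determinant inequality, $\det\Sigma_{\ell k}\ge\ell^d(\det\Psi)^2\det\Sigma_k$. Together with \eqref{eq:mono} this gives
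\[
2\log H_N(q)\ge\log L\sum_{\ell\nmid m}\varphi(m)j_m^2,
\]
which also holds when $h=1$. By Chebyshev's estimate there are at least $cL/\log L$ primes in $(L,2L]$. At most $\log n/\log L$ of them divide a given $m<n$, which is a proportion $O(1/\log n)$. Averaging over $\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Let $g_0(x):=\frac12\big(1-L^{-1}\sum_{l=1}^Lx^l\big)$. Then $g_0(1)=0$ and
\[
c\min\{1,L|t|\}\le|g_0(e^{it})|\le1\qquad\text{for }|t|\le\pi .
\]
The lower bound follows by taking imaginary parts if $L|t|\le\pi/2$, and from \eqref{eq:dir} otherwise. Put $g(x):=\prod_\omega g_0(x/\omega)$, where $\omega$ runs over the roots of $q$ with multiplicity. This polynomial is real, is divisible by $q$, has degree $kL$, and satisfies
\[
e^{-Ck}\prod_\omega\min\{1,L|z-\omega|\}\le|g(z)|\le1,\qquad z\in\Sc^1 .
\]
List the primitive $m$-th roots of unity by increasing distance from $z$. The first is at distance $\rho_m(z)$, and the $(i+1)$-th is at distance at least $i/m$. Finally,
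\[
\prod_{i\ge1}\min\{1,Li/m\}\ge e^{-m/L}\ge e^{-\varphi(m)},
\]
because $y^i/i!\le e^y$ for $y\ge0$, and $m/\varphi(m)\le1+\log_2n\le L$. Multiplying over $m$ completes the proof.
\end{proof}

\end{document}
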